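\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CM}{\mathrm{CMMD}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Ln}{\mathsf L}
\newcommand{\eps}{\varepsilon}

\title{\bf Comparing Conditional Distributions with a Budget of Kernel Evaluations: Minimax Rates at Every CMMD Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional maximum mean discrepancy (CMMD) is a family of distances between conditional distributions, indexed by a smoothing level $s$. We determine, up to logarithmic factors, the smallest level $s$ discrepancy that can be detected from $n$ observations and $q$ evaluations of the covariate kernel, in the worst case over bounded kernels under a source condition. When the propensity score is known, smoothing saves computation: a nearly linear budget attains the optimal statistical rate if and only if $s\ge5/2$. When it is unknown, the statistical rate is the same but the saving disappears. For Hilbert--Schmidt conditional mean operators, level $1$ costs $n^{5/3}$ evaluations in both cases, while level $2$ costs $n^{5/4}$ with the propensity and $n^2$ without it. In each case one multiscale Nystr\"om test is optimal at all levels simultaneously. The lower bounds hold for all adaptive algorithms. Their main ingredient is a construction in which $q$ exact entries of a Gram matrix are worth only about $q/d$ observations for detecting a weak signal in $d$ dimensions.
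\end{abstract}

\noindent{\it Keywords:} Conditional Two-Sample Testing; Nystr\"om Method; Propensity Score; Query Complexity.

\section{Introduction}

Two populations may have different covariates and still share the way in which an outcome depends on them. Testing whether they do is the conditional two-sample problem, which underlies checks for covariate shift and for treatment effects. \citet{MCS} organize the kernel methods for this problem into one family,
\[
\CM_s^2=\Tr(\Delta^*\Delta\,C_{XX}^s),\qquad s\ge0,
\]
where $\Delta$ is the difference of the two conditional mean operators and $C_{XX}$ is the covariance operator of the covariate. Levels $0$, $1$ and $2$ are the three discrepancies in common use.

Their work leaves three practical matters open. There is no theory for choosing the level. The estimators use the full Gram matrix, and it is not known how much of that cost is necessary. Finally, under covariate shift their test requires the propensity score.

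We show that these matters are linked. Suppose that $\Delta$ satisfies a source condition with exponent $\gamma\ge0$, and that a test may use $n$ observations and $q\ge n$ evaluations of the covariate kernel. Up to logarithmic factors, the smallest detectable value of $\CM_s$ is
\begin{equation}\label{eq:rate}
\eps_s(n,q)=n^{-1/2}+n^{-\frac{s+2\gamma}{3+4\gamma}}+q^{-\frac{s+2\gamma}{5+4\gamma}}
\end{equation}
if the propensity is known. If it is unknown, and both conditional mean operators satisfy the source condition with $\gamma\le1/2$, the answer is
\begin{equation}\label{eq:rateplus}
\eps_s^+(n,q)=\eps_s(n,q)+q^{-\frac{1+2\gamma}{4+4\gamma}}.
\end{equation}
Thus the statistical benefit of smoothing ends at level $3/2$ and its computational benefit ends at level $5/2$. Knowing the propensity does not improve the statistical rate, but it can reduce the cost from quadratic to nearly linear. Table~\ref{tab} lists the main cases.

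\begin{table}[t]
\centering
\caption{The optimal separation, and the number of kernel evaluations needed to attain it with known or unknown propensity. Logarithmic factors are omitted.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{3}{c}{$\gamma=0$}&\multicolumn{3}{c}{$\gamma=1/2$}\\
Level&Separation&Known&Unknown&Separation&Known&Unknown\\
\midrule
$s=0$&--&--&--&$n^{-1/5}$&$n^{7/5}$&$n^{7/5}$\\
$s=1$&$n^{-1/3}$&$n^{5/3}$&$n^{5/3}$&$n^{-2/5}$&$n^{7/5}$&$n^{7/5}$\\
$s=2$&$n^{-1/2}$&$n^{5/4}$&$n^{2}$&$n^{-1/2}$&$n^{7/6}$&$n^{3/2}$\\
$s\ge5/2$&$n^{-1/2}$&$n$&$n^{2}$&$n^{-1/2}$&$n$&$n^{3/2}$\\
\bottomrule
\end{tabular}
\end{table}

The terms in $n$ are of a classical type. Our contribution is the two terms in $q$, with matching upper and lower bounds. The hardest part is the lower bound for the last term of \eqref{eq:rate}. Kernel values are exact real numbers, each depends on two observations, and a test may choose them adaptively. We deal with this through a change of variables that alters the signal while preserving every value that the test has read.

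Section~\ref{sec:back} fixes the setting and reviews earlier work, and Section~\ref{sec:main} states the main results. Sections~\ref{sec:est} and~\ref{sec:test} construct the test, and Section~\ref{sec:low} presents the lower bounds. All proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{Problem Setup}

We observe independent copies $(T_i,X_i,W_i)$, $i\le n$, of a label $T\in\{0,1\}$, a covariate $X$ and an outcome $W$. The pooled law of $X$ is $R_X$, and $e(x)=\Pb(T=1\mid X=x)$ is the propensity score. Given $X$, the outcome has law $P_{Y|X}$ when $T=1$ and $Q_{Z|X}$ when $T=0$. The covariates carry a kernel $k$ and the outcomes a kernel $\ell$.

\begin{definition}
An \emph{$(n,q)$-test} is a possibly randomized algorithm that receives $\ell$ and $(T_i,W_i)_{i\le n}$, and reads at most $q$ values $k(X_i,X_j)$. Each pair $(i,j)$ may depend on everything seen so far. If the propensity is \emph{known}, the test also receives $e(X_1),\dots,e(X_n)$. It has no other access to the covariates.
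\end{definition}

The model contains all statistics computed from Gram matrices, including block, incomplete and Nystr\"om statistics with adaptively chosen landmarks. We charge for $k$ because it is the kernel that defines the smoothing.

\subsection{Conditional Mean Operators and CMMD Levels}

Let $\mathcal H_k$ and $\mathcal H_\ell$ be the reproducing kernel Hilbert spaces, and write $k_x=k(\cdot,x)$ and $\ell_w=\ell(\cdot,w)$. The covariance operator is
\[
C=C_{XX}=\E[k_X\otimes k_X]=\sum_i\sigma_i\,\phi_i\otimes\phi_i,
\]
with $\sigma_i>0$ and orthonormal $\phi_i$. The conditional mean embeddings are $\mu_{Y|x}=\E[\ell_W\mid X=x,T=1]$ and $\mu_{Z|x}=\E[\ell_W\mid X=x,T=0]$. Put $\delta(x)=\mu_{Y|x}-\mu_{Z|x}$. The null hypothesis is that $\delta=0$ almost everywhere, which for characteristic $\ell$ means $P_{Y|X}=Q_{Z|X}$.

For $\gamma\ge0$, we call an $\mathcal H_\ell$-valued function $f$ \emph{$\gamma$-smooth} if $f(x)=BC^\gamma k_x$ for $R_X$-almost all $x$, where $\|B\|_\HS\le1$ and $B$ vanishes on the null space of $C$. If $\delta$ is $\gamma$-smooth we put $\Delta=BC^\gamma$, so that
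\begin{equation}\label{eq:cmmd}
\CM_s^2=\sum_i\sigma_i^s\|\Delta\phi_i\|^2=\sum_i\sigma_i^{s+2\gamma}\|B\phi_i\|^2 .
\end{equation}
An unmarked norm of an operator is the operator norm. Constants in $\lesssim$ and $\asymp$ depend at most on $s$, $\gamma$ and the error level $\alpha$ below.

\subsection{Related Work}

Levels $0$ and $1$ appear in \citet{Ren} and \citet{Park}, and the general level is due to \citet{MCS}. Doubly robust kernel tests are studied by \citet{JL}. Without restrictions on the propensity or the conditional distributions, no valid test has nontrivial power \citep{SP,LCK}. That the propensity has no statistical value under such restrictions is familiar from treatment effect estimation \citep{Hahn}.

For marginal two-sample testing, \citet{HSL} obtain minimax rates under source conditions by spectral regularization, using quadratically many kernel evaluations. Our statistic at a single scale is a Nystr\"om version of that idea. It also uses the sample splitting of \citet{SKR}, and it is aggregated over scales as in \citet{Schrab}. Our bias bound is of the kind proved for Nystr\"om regression by \citet{RCR}. Subquadratic marginal tests with optimal power are known under tail conditions \citep{DDM}, under spectral decay \citep{Chatalic}, and for product kernels in low dimension \citep{CPS}. These are upper bounds on the cost.

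Lower bounds on kernel evaluations were proved by \citet{CMS} for regularized learning, and by \citet{FWY} for ridge regression and clustering. Their regression instances are block matrices, and we adapt these for the last term of \eqref{eq:rateplus}. The last term of \eqref{eq:rate} needs a different construction. Its proof uses the mixture method of \citet{Ingster}. Adaptive lower bounds for testing under information constraints appear in \citet{Acharya}, but there each message depends on a single observation.

\section{The Cost of Each Level}\label{sec:main}

We use the following assumptions.

\begin{assumption}\label{a:basic}
The kernels are measurable with separable Hilbert spaces, $k(x,x)\le1$, $\ell(w,w)\le1$, and $1/4\le e(x)\le3/4$.
\end{assumption}
\begin{assumption}\label{a:diff}
The difference $\delta$ is $\gamma$-smooth.
\end{assumption}
\begin{assumption}\label{a:both}
The maps $x\mapsto\mu_{Y|x}$ and $x\mapsto\mu_{Z|x}$ are $\gamma$-smooth.
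\end{assumption}

For $\gamma=0$, Assumptions~\ref{a:diff} and~\ref{a:both} bound the Hilbert--Schmidt norms of the operators. For $\gamma=1/2$ and finite-dimensional $\mathcal H_\ell$, they are quantitative forms of Assumptions 5* and 5 of \citet{MCS}. The propensity is not assumed to be smooth.

Fix $\alpha\in(0,1/2)$. A test \emph{detects $\eps$ at level $s$} over a class of kernels and distributions if, throughout the class, it rejects with probability at most $\alpha$ when $\delta=0$ and at least $1-\alpha$ when $\CM_s\ge\eps$. The \emph{minimax separation} is the infimum of the values $\eps$ detected by some $(n,q)$-test.

\subsection{Known Propensity}

\begin{theorem}\label{thm:known}
Let $s,\gamma\ge0$ with $s+2\gamma>0$. There is a constant $c$ such that, for all large $n$ and all $n\le q\le n^2$, the minimax separation at level $s$ under Assumptions~\ref{a:basic} and~\ref{a:diff} with known propensity lies between
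\[
(\log n)^{-c}\,\eps_s(n,q)\qquad\text{and}\qquad(\log n)^{c}\,\eps_s(n,q).
\]
The upper bound is attained by a test that depends on neither $s$ nor $\gamma$.
\end{theorem}

\subsection{Unknown Propensity}

\begin{theorem}\label{thm:unknown}
Let $s\ge0$ and $0\le\gamma\le1/2$ with $s+2\gamma>0$. There is a constant $c$ such that, for all large $n$ and all $n\le q\le n^2$, the minimax separation at level $s$ under Assumptions~\ref{a:basic}--\ref{a:both} with unknown propensity lies between
\[
(\log n)^{-c}\,\eps^+_s(n,q)\qquad\text{and}\qquad(\log n)^{c}\,\eps^+_s(n,q).
\]
The upper bound is attained by a test that does not depend on $s$.
\end{theorem}

In both theorems the lower bound already holds for binary outcomes.

\subsection{Relationship between the Levels}

At $q=n^2$ the whole Gram matrix is available, and both rates reduce to the first two terms of \eqref{eq:rate}. Comparing exponents gives the budget at which this statistical optimum is reached.

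\begin{corollary}\label{cor}
With known propensity, the smallest budget $q\ge n$ that attains the statistical optimum is, up to logarithmic factors,
\[
n^{\frac{5+4\gamma}{3+4\gamma}}\quad(s\le\tfrac32),\qquad
n^{\frac{5+4\gamma}{2s+4\gamma}}\quad(\tfrac32\le s\le\tfrac52),\qquad
n\quad(s\ge\tfrac52).
\]
With unknown propensity and $\gamma\le1/2$, the budget is the same for $s\le1+\frac{1+2\gamma}{4+4\gamma}$ and polynomially larger above that level. For every $s\ge3/2$ it equals $n^{1+1/(1+2\gamma)}$.
\end{corollary}

Raising the level therefore lowers the cost when the propensity is known and raises it when the propensity is unknown. High levels can detect very small smooth discrepancies. A confounder that affects the outcome only slightly can imitate such a discrepancy, and ruling it out requires resolving fine features of the covariate.

\section{Estimation}\label{sec:est}

Put $\Ln=\log n$ and $r(\lambda)=\lceil\Ln^2/\lambda\rceil$. In this section we fix $1/n\le\nu\le\lambda\le1$ and a batch size $m\ge r(\nu)$. Landmark sets and batches are disjoint sets of observations chosen in advance.

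\subsection{Landmark Features}

Take $r=r(\lambda)$ landmarks, with feature operator $\Phi:\R^r\to\mathcal H_k$, Gram matrix $K=\Phi^*\Phi$ and empirical covariance $\hat C=\Phi\Phi^*/r$. Define
\[
M=r^{-1/2}\Phi^*(\hat C+\lambda)^{-1},\qquad \psi(x)=Mk_x=\sqrt r\,(K+r\lambda)^{-1}\Phi^*k_x\in\R^r .
\]
Each value of $\psi$ costs $r$ evaluations. We shall estimate $\Theta=\E[\delta(X)\otimes\psi(X)]=\Delta CM^*$, where the landmarks are held fixed. To describe what $\Theta$ retains, split the squared $L^2$ norm of $\delta$ into spectral bands,
\[
b_j=\sum_{i:\ 2^{-j-1}<\sigma_i\le2^{-j}}\sigma_i\|\Delta\phi_i\|^2,\qquad j\ge0 .
\]

\begin{lemma}\label{lem:signal}
Suppose that Assumptions~\ref{a:basic} and~\ref{a:diff} hold. Let $t\in[5/4,5/2]$, let $j$ maximize $2^{-j(t-1)}b_j$, and suppose that $\lambda=2^{-j}\ge1/n$. Then $\|\Theta\|_\HS^2\ge b_j/30$ with probability tending to one, uniformly as $n\to\infty$.
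\end{lemma}

\subsection{Weighted and Regression Estimators}

Index a batch by $i=1,\dots,m$. Let $\hat C_1$ and $\hat C_0$ be the sums of $k_{X_i}\otimes k_{X_i}/m$ over the observations with $T_i=1$ and $T_i=0$, and let $\hat C_{\rm b}=\hat C_1+\hat C_0$. With known propensity we use
\begin{equation}\label{eq:ipw}
\hat\Theta=\frac1m\sum_{i=1}^m\frac{T_i-e(X_i)}{e(X_i)(1-e(X_i))}\,\ell_{W_i}\otimes\psi(X_i).
\end{equation}
With unknown propensity, take $r(\nu)$ further landmarks and let $P$ be the orthogonal projection onto the span of their features. For $t=0,1$, let $Q_t$ be the pseudoinverse of $P(\hat C_t+\nu)P$. We use the Nystr\"om ridge estimators $\hat F_t$ of the two conditional mean operators:
\begin{equation}\label{eq:reg}
\hat F_t=\frac1m\sum_{i:T_i=t}\ell_{W_i}\otimes Q_tk_{X_i},\qquad
\hat\Theta=(\hat F_1-\hat F_0)\hat C_{\rm b}M^* .
\end{equation}
Both estimators have the form $\sum_i\ell_{W_i}\otimes h_i$. The vectors $h_i\in\R^r$ depend on $k$ only through values in which one argument is a landmark, so they cost $O(m\,r(\nu))$ evaluations.

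\begin{lemma}\label{lem:est}
For \eqref{eq:ipw}, suppose that Assumptions~\ref{a:basic} and~\ref{a:diff} hold, and let $\mathcal D$ be generated by the covariates. For \eqref{eq:reg}, suppose that Assumptions~\ref{a:basic}--\ref{a:both} hold with $\gamma\le1/2$, and let $\mathcal D$ be generated by the covariates and labels. For large $n$, the following hold on an event in $\mathcal D$ of probability at least $1-1/n$.
\begin{enumerate}
\item[(i)] Given $\mathcal D$, the covariance operator of $\hat\Theta$ has norm $\lesssim1/m$ and trace $\lesssim1/(\lambda m)$.
\item[(ii)] The quantity $\|\E[\hat\Theta\mid\mathcal D]-\Delta\hat C_{\rm b}M^*\|_\HS^2$ is zero for \eqref{eq:ipw} and is $\lesssim\nu^{1+2\gamma}$ for \eqref{eq:reg}.
\end{enumerate}
\end{lemma}

\section{Hypothesis Testing}\label{sec:test}

The test spends its budget on several scales $\lambda$. Coarse scales use few landmarks and many observations, and fine scales use more landmarks and fewer observations. Put $\kappa=(1+2\gamma)/(2+2\gamma)$ and define
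\begin{align*}
\text{known:}\quad&\tau_\lambda=\Ln^8\Big[\frac{\lambda^{-1/2}}n+\frac{\lambda^{-3/2}}q\Big],&\nu_\lambda&=\lambda,\\
\text{unknown:}\quad&\tau_\lambda=\Ln^8\Big[\frac{\lambda^{-1/2}}n+\frac{\lambda^{-3/2}}q+\Big(\frac{\lambda^{-1/2}}q\Big)^{\kappa}\Big],&\nu_\lambda&=\min\big\{\lambda,(\tau_\lambda/\Ln)^{\frac1{1+2\gamma}}\big\}.
\end{align*}

\begin{algorithm}[h]
\caption{Multiscale conditional two-sample test}\label{alg}
\begin{algorithmic}[1]
\Require Sample size $n$, budget $q$, and either the propensity values or $\gamma$.
\For{each $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\tau_\lambda\le\lambda$}
\State Set $\nu=\nu_\lambda$ and $m=\lceil\Ln^3\lambda^{-1/2}/\tau_\lambda\rceil$.
\State Choose the landmarks and two batches of size $m$.
\State Compute $\hat\Theta$ and $\hat\Theta'$ from the two batches by \eqref{eq:ipw} or \eqref{eq:reg}.
\State Set $V_\lambda=\langle\hat\Theta,\hat\Theta'\rangle_\HS$.
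\EndFor
\State Reject if $V_\lambda\ge\tau_\lambda$ for some $\lambda$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In the settings of Theorems~\ref{thm:known} and~\ref{thm:unknown}, Algorithm~\ref{alg} is an $(n,q)$-test for large $n$. Its Type I error tends to zero uniformly. For a suitable $c$, its power tends to one uniformly over $\CM_s\ge\Ln^c\eps_s(n,q)$ with known propensity, and over $\CM_s\ge\Ln^c\eps^+_s(n,q)$ with unknown propensity.
\end{theorem}

\subsection{Practical Guidance on the Level}

At the resolution of rates, a user need not select a level in order to run a test, because Algorithm~\ref{alg} is optimal for all of them. The level determines which guarantee a given budget can buy. Root-$n$ sensitivity is available from level $3/2$ onward. With known propensity it is available at nearly linear cost from level $5/2$ onward, and in particular not at levels $0$, $1$ or $2$.

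\section{Lower Bounds}\label{sec:low}

Informally, the hard alternative is a signal of small amplitude $a$ in a random direction of a $d$-dimensional eigenspace. Detecting it takes $\sqrt d/a^2$ observations. Locating each of them with $d$ landmarks costs $d^{3/2}/a^2$ evaluations in total, and we need to show that nothing cheaper is possible.

For the obvious kernels something cheaper is possible. With the Kronecker kernel on $d$ points, or the linear kernel on isotropic Gaussian data, it suffices to compare $d/a^2$ observations with one landmark. We prevent this by adding irrelevant features in spaces of every dyadic dimension up to about $d$. An observation that enters $r$ evaluations is then obscured by the features of dimension just above $r$.

Let $d\le q$ with $d$ a power of two, let $N=4q$, and fix signs $y_1,\dots,y_N\in\{\pm1\}$. Put $\eta=1/24$ and $L=\lceil C_0\log q\rceil$, where $C_0$ is a large absolute constant. Let $r$ range over $\{1,2,4,\dots,d\}$ and $l$ over $\{1,\dots,L\}$. For $\beta\in\R^d$, let $\Pb_\beta$ be the joint law of the independent variables
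\[
z_i\sim\mathcal N(y_i\beta,I_d),\qquad u_i^r,\ g_i^{r,l}\sim\mathcal N\big(0,I_{rL}/(rL)\big),\qquad\xi_{ij}\sim\mathcal N(0,1).
\]
For $i\ne j$ set
\begin{equation}\label{eq:G}
G_{ij}=\frac{\langle z_i,z_j\rangle}d+\sum_{r,l}\big\langle u_i^r+\eta g_i^{r,l},\,u_j^r+\eta g_j^{r,l}\big\rangle+q^{-4}(\xi_{ij}+\xi_{ji}).
\end{equation}

\begin{theorem}\label{thm:gauss}
Suppose that $d\to\infty$, $a^2dL^3\to0$ and $qa^2L^3/d^{3/2}\to0$. Draw $\beta$ from $\mathcal N(0,a^2I_d/(2d))$ conditioned on $a/2\le|\beta|\le a$. For an adaptive algorithm that reads at most $q$ entries of $G$, the total variation distance between its outputs under $\Pb_0$ and under the mixture of the $\Pb_\beta$ tends to zero, uniformly over algorithms.
\end{theorem}

Realizing $G$ as a Gram matrix gives the first computational bound. The second comes from a hidden confounder. Neither depends on the sample size, so extra observations cannot replace kernel evaluations.

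\begin{theorem}\label{thm:low}
Let $s,\gamma\ge0$, let $q$ be large and let $n$ be arbitrary. Over the class given by Assumptions~\ref{a:basic}--\ref{a:both}, there are constants $c,c'>0$ such that:
\begin{enumerate}
\item[(i)] with known propensity, no $(n,q)$-test detects $(\log q)^{-c}\,q^{-\frac{s+2\gamma}{5+4\gamma}}$ at level $s$;
\item[(ii)] with unknown propensity, no $(n,q)$-test detects $c'q^{-\frac{1+2\gamma}{4+4\gamma}}$ at level $s$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

We have determined the joint dependence of conditional two-sample testing on the sample size, the number of kernel evaluations and the CMMD level. The fractional levels $3/2$ and $5/2$ mark the statistical and computational thresholds, and the propensity score turns out to be a computational resource.

The results have several limits. They are worst-case over bounded kernels, and they do not constrain methods that exploit the coordinates of the covariates. We count neither arithmetic operations nor evaluations of $\ell$. The latter are unnecessary when the outcome features are explicit, as for categorical outcomes. The logarithmic factors in Algorithm~\ref{alg} were chosen to shorten the proofs and are not practical recommendations. With unknown propensity and $\gamma>1/2$ the lower bounds remain valid, but we have not proved a matching upper bound.

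\appendix

\section{Preliminary Results}

We use three standard inequalities. The first is the operator Bernstein inequality with intrinsic dimension \citep{Tropp,Minsker}, applied to regularized covariances as in \citet{RCR}.

\begin{lemma}\label{lem:bern}
Let $\hat\Sigma$ be the empirical second moment operator of $r$ independent copies of a vector in the unit ball of a separable Hilbert space, and let $\Sigma=\E\hat\Sigma$. There are absolute constants $c_1,c_2>0$ such that, for $\lambda,\epsilon\in(0,1]$,
\[
\Pb\big(\|(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}\|>\epsilon\big)\le c_1\lambda^{-1}e^{-c_2r\lambda\epsilon^2}.
\]
\end{lemma}

\begin{lemma}[\citealp{DS}]\label{lem:sv}
If $p\le p'$, the singular values of a $p\times p'$ standard Gaussian matrix all lie within $\sqrt p+t$ of $\sqrt{p'}$ with probability at least $1-2e^{-t^2/2}$.
\end{lemma}

\begin{lemma}[Grothendieck's inequality; \citealp{Krivine}]\label{lem:groth}
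For a real matrix $S$ and real vectors $v_i,v_j'$ of norm at most one,
\[
\Big|\sum_{i,j}S_{ij}\langle v_i,v'_j\rangle\Big|\le2\max_{x_i,x'_j=\pm1}\sum_{i,j}S_{ij}x_ix'_j .
\]
\end{lemma}

The same bound holds for complex vectors with the bilinear pairing. To see this, multiply all $v_i$ by a phase that makes the sum real, and write the real part of each pairing as a real inner product.

All our hard instances have $W\in\{\pm1\}$ and $\ell(w,w')=ww'$, which is characteristic on $\{\pm1\}$. The embeddings are then ordinary conditional means.

\begin{lemma}\label{lem:eig}
Let $f$ be real valued with $\E[k(x,X)f(X)]=\sigma f(x)$ and $\sigma>0$. Then $f$ is $\gamma$-smooth if $\E f^2\le\sigma^{1+2\gamma}$. If $\delta=f$, then $\CM_s^2=\sigma^{s-1}\E f^2$.
\end{lemma}
\begin{proof}
The function $f=\sigma^{-1}\E[k_Xf(X)]$ lies in $\mathcal H_k$ and satisfies $Cf=\sigma f$. Hence $\E f^2=\langle f,Cf\rangle=\sigma\|f\|_{\mathcal H_k}^2$. Take $B=\sigma^{-\gamma}\langle f,\cdot\rangle$ in \eqref{eq:cmmd}.
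\end{proof}

\section{Proofs}

\subsection{Estimators}

\textbf{Proof of Lemma \ref{lem:signal}}
\begin{proof}
Write $b=b_j$, which we may assume positive. By maximality,
\begin{equation}\label{eq:bands}
b_{j-i}\le2^{-i/4}b\quad(0\le i\le j),\qquad b_{j+i}\le2^{3i/2}b\quad(i\ge0).
\end{equation}
We work on the event that the deviation of $\hat C$ in Lemma~\ref{lem:bern} is at most $\epsilon=\Ln^{-1/4}$. Its probability tends to one.

Let $\Delta_j$ be the restriction of $\Delta$ to band $j$. Then $\|\Delta_j\|_\HS^2\le2b/\lambda$ and $\|\Delta_j\hat C^{1/2}\|_\HS^2\le3(1+\epsilon)b$. Pairing $\Theta$ with $r^{-1/2}\Delta_j\Phi$ gives
\begin{equation}\label{eq:pair}
\|\Theta\|_\HS\sqrt{3(1+\epsilon)b}\ \ge\ \Tr\big(\Delta C(\hat C+\lambda)^{-1}\hat C\Delta_j^*\big).
\end{equation}
Put $i_0=\lfloor(\log_2\Ln)/6\rfloor$ and split $\Delta=\Delta_++\Delta_-$, where $\Delta_-$ consists of the bands with index above $j+i_0$.

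For $\Delta_+$, use
\[
(\hat C+\lambda)^{-1}\hat C=(C+\lambda)^{-1}C+\lambda(C+\lambda)^{-1/2}\Omega(C+\lambda)^{-1/2},\qquad\|\Omega\|\le2\epsilon .
\]
The first term contributes at least $b/3$ to the trace in \eqref{eq:pair}. By \eqref{eq:bands}, the second contributes at most
\[
2\epsilon\,\|\Delta_+C^{1/2}\|_\HS\,\lambda^{1/2}\|\Delta_j\|_\HS\lesssim\epsilon\,2^{3i_0/4}b=o(b)
\]
in absolute value.

For $\Delta_-$, \eqref{eq:bands} gives
\[
\E\|\Delta_-C\hat C^{1/2}\|_\HS^2\le\sum_{i>i_0}4^{-i}\lambda^2b_{j+i}\lesssim2^{-i_0/2}\lambda^2b .
\]
By Markov's inequality, $\|\Delta_-C\hat C^{1/2}\|_\HS=o(\lambda\sqrt b)$ with probability tending to one. Since $\|\hat C^{1/2}(\hat C+\lambda)^{-1}\|\le\lambda^{-1/2}$, the contribution of $\Delta_-$ is then $o(b)$. Thus \eqref{eq:pair} gives $\|\Theta\|_\HS^2\ge(1/27-o(1))b$.
\end{proof}

\textbf{Proof of Lemma \ref{lem:est}}
\begin{proof}
The expectations of $\hat C_0$ and $\hat C_1$ lie between $C/4$ and $C$. By Lemma~\ref{lem:bern}, with probability at least $1-1/n$ we have, in the order of positive operators,
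\[
\hat C+\lambda\asymp C+\lambda,\qquad \hat C_{\rm b}+\nu\asymp C+\nu .
\]
For \eqref{eq:reg} we include in this event that $\hat C_t+\nu\asymp C+\nu\asymp\hat C'+\nu$, where $\hat C'$ is the empirical covariance of the second set of landmarks. Since $M^*M=\hat C(\hat C+\lambda)^{-2}$ and $\nu\le\lambda$, it follows that
\begin{equation}\label{eq:MCM}
\|M\hat C_{\rm b}M^*\|\lesssim1,\qquad\Tr(M\hat C_{\rm b}M^*)\le\|M\|^2\le1/\lambda .
\end{equation}

In both cases $\hat\Theta=\sum_i\zeta_i\otimes w_i$, where the $w_i$ are $\mathcal D$-measurable and the $\zeta_i$ are conditionally independent with norm at most $4$. The norm and trace of the conditional covariance are at most $16$ times those of $\sum_iw_iw_i^\top$. For \eqref{eq:ipw}, $w_i=\psi(X_i)/m$, so this sum is $M\hat C_{\rm b}M^*/m$. Also $\E[\zeta_i\mid\mathcal D]=\Delta k_{X_i}$. This proves both claims for \eqref{eq:ipw}.

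For \eqref{eq:reg}, fix $t$ and write $H=\hat C_t+\nu$ and $Q=Q_t$. The operator $\Pi=H^{1/2}QH^{1/2}$ is the orthogonal projection onto the range of $H^{1/2}P$. Hence $Q\hat C_tQ\preceq Q\preceq H^{-1}$. The weights of group $t$ are $w_i=\pm M\hat C_{\rm b}Qk_{X_i}/m$, so
\[
\sum_{i:T_i=t}w_iw_i^\top\preceq m^{-1}M\hat C_{\rm b}H^{-1}\hat C_{\rm b}M^*\lesssim m^{-1}M\hat C_{\rm b}M^* .
\]
With \eqref{eq:MCM} this proves (i).

Let $F_t=B_tC^\gamma$ be the conditional mean operator of group $t$. Then $F_t-\E[\hat F_t\mid\mathcal D]=F_t(I-\hat C_tQ)$, and
\[
H^{1/2}(I-\hat C_tQ)H^{1/2}=H(I-\Pi)+\nu\Pi .
\]
Because $(I-\Pi)H^{1/2}P=0$, we have $(I-\Pi)H=(I-\Pi)H^{1/2}(I-P)H^{1/2}$. The norm of this operator is at most
\[
\|(I-P)H(I-P)\|\lesssim\|(I-P)(\hat C'+\nu)(I-P)\|\le\nu .
\]
Moreover $\|C^\gamma H^{-1/2}\|\lesssim\nu^{\gamma-1/2}$ for $\gamma\le1/2$, and $\|H^{-1/2}\hat C_{\rm b}M^*\|\lesssim1$ by \eqref{eq:MCM}. Multiplying these bounds gives $\|F_t(I-\hat C_tQ)\hat C_{\rm b}M^*\|_\HS\lesssim\nu^{\gamma+1/2}$, which proves (ii).
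\end{proof}

\subsection{Hypothesis Testing}

\textbf{Proof of Theorem \ref{thm:upper}}
\begin{proof}
\emph{Resources.} Every scale that is used satisfies $1/n\le\tau_\lambda/\Ln\le\nu_\lambda\le\lambda$. So there are $O(\Ln)$ scales and $m\ge r(\nu_\lambda)$. One scale uses at most $4m\lesssim n/\Ln^5$ observations. Its number of evaluations is of order at most
\[
m\,r(\nu_\lambda)\lesssim\Ln^5\lambda^{-3/2}\tau_\lambda^{-1}+\Ln^6\lambda^{-1/2}\tau_\lambda^{-1/\kappa}\lesssim q/\Ln^2,
\]
where the second summand occurs only with unknown propensity. Hence the algorithm is an $(n,q)$-test for large $n$.

\emph{Type I error.} We work on the event of Lemma~\ref{lem:est} for all scales and batches. At a given scale let $\bar\Theta,\bar\Theta'$ be the conditional means of $\hat\Theta,\hat\Theta'$. The two estimators are conditionally independent. So $\E[V_\lambda\mid\mathcal D]=\langle\bar\Theta,\bar\Theta'\rangle_\HS$ and
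\begin{equation}\label{eq:var}
\operatorname{Var}(V_\lambda\mid\mathcal D)\lesssim\frac{\|\bar\Theta\|_\HS^2+\|\bar\Theta'\|_\HS^2}m+\frac1{\lambda m^2}
\le\big(\|\bar\Theta\|_\HS^2+\|\bar\Theta'\|_\HS^2\big)\frac{\tau_\lambda}{\Ln^3}+\frac{\tau_\lambda^2}{\Ln^6}.
\end{equation}
The squared bias in Lemma~\ref{lem:est}(ii) is $\lesssim\tau_\lambda/\Ln$. If $\Delta=0$, Chebyshev's inequality therefore bounds the rejection probability at each scale by $O(\Ln^{-4})$. A union bound over the scales gives the claim.

\emph{Power for $5/4\le s\le5/2$.} Let $j$ maximize $2^{-j(s-1)}b_j$, and write $\lambda=2^{-j}$, $b=b_j$ and $A=\lambda^{s-1}b$. Assumption~\ref{a:diff} gives $b_i\le2^{-i(1+2\gamma)}$ for all $i$. Hence
\[
\CM_s^2\le\sum_i2^{-i(s-1)}b_i\lesssim\Ln A+1/n ,
\]
so $A\gtrsim\CM_s^2/\Ln$. Also $A^{1/(s+2\gamma)}\le\lambda\le1$.

For any $p$ and $u$, the quantity $b^p\lambda^u=A^p\lambda^{u-p(s-1)}$ is monotone in $\lambda$ when $A$ is fixed. Evaluating it at the two ends of the range of $\lambda$ gives
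\[
b\lambda^{\frac12}\ge\min\big\{A,A^{\frac{3/2+2\gamma}{s+2\gamma}}\big\},\quad
b\lambda^{\frac32}\ge\min\big\{A,A^{\frac{5/2+2\gamma}{s+2\gamma}}\big\},\quad
b^{\frac1\kappa}\lambda^{\frac12}\ge\min\big\{A^{\frac1\kappa},A^{\frac{5/2+2\gamma}{s+2\gamma}}\big\}.
\]
By the assumed separation with $c$ large, the first is at least $\Ln^{20}/n$ and the second is at least $\Ln^{20}/q$. With unknown propensity the third is also at least $\Ln^{20}/q$. Since $\kappa\ge1/2$, we get $b\ge\Ln\tau_\lambda$. In particular $\tau_\lambda\le b\le\lambda$, so the algorithm uses this scale.

By \eqref{eq:bands} for $i<j$, and by $b_i\le2^{-i}$ for $i\ge j$, we have $\E\|\delta(X)\|^2=\sum_ib_i\lesssim\lambda$. Therefore
\[
\E\|\Delta(\hat C_{\rm b}-C)M^*\|_\HS^2\le\frac{\E\|\delta(X)\|^2}{\lambda m}\lesssim\frac1m=o(b).
\]
Together with Lemmas~\ref{lem:signal} and~\ref{lem:est}, this shows that with probability tending to one, $\|\Theta\|_\HS^2\ge b/30$ and both $\bar\Theta$ and $\bar\Theta'$ are within $o(\sqrt b)$ of $\Theta$. By \eqref{eq:var} and Chebyshev's inequality, $V_\lambda\ge\|\Theta\|_\HS^2/2\ge\tau_\lambda$ with probability tending to one.

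\emph{Other levels.} If $s>5/2$, then $\CM_s\le\CM_{5/2}$, and the rates at the two levels have the same order because $q\ge n$. If $s<5/4$, H\"older's inequality in \eqref{eq:cmmd} gives
\[
\CM_s\le\CM_{5/4}^{(s+2\gamma)/(5/4+2\gamma)}.
\]
At level $5/4$ both rates have the order of the last two terms of \eqref{eq:rate}, because $\frac{5/4+2\gamma}{3+4\gamma}\le\frac12$ and $\frac{5/4+2\gamma}{5+4\gamma}\le\frac{1+2\gamma}{4+4\gamma}$. Raising those two terms to the displayed power gives the corresponding terms at level $s$. So separation at level $s$ implies separation at level $5/4$.
\end{proof}

\subsection{The Gaussian Lower Bound}

\textbf{Proof of Theorem \ref{thm:gauss}}
\begin{proof}
We may condition on the algorithm's own randomness, and we extend it so that it accepts arbitrary real answers. Write $\omega=(z,u,g,\xi)$ and let $E(\omega)$ be the graph of the pairs that it reads.

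In a graph $E$ with at most $q$ edges, call a vertex \emph{heavy} if its degree exceeds $d$. Let $V_r$ be the set of vertices with degree in $(r/2,r]$. There are at most $2q/d$ heavy vertices, $|V_r|\le4q/r$, and $r$ takes at most $L$ values.

Let $\mathcal A(K)$ be the event on which the following hold.
\begin{itemize}
\item For all $r,l$ and all sets $I$ of at most $r$ vertices, the matrix with rows $(u_i^r)_{i\in I}$ has singular values at least $1/2$, and the matrix with rows $(g_i^{r,l})_{i\in I}$ has norm at most $K$.
\item For all sets $I$ of at most $d$ vertices, the matrix with rows $(z_i)_{i\in I}$ has norm at most $K\sqrt{dL}$.
\item All $|\xi_{ij}|\le K\sqrt L$.
\end{itemize}
Lemma~\ref{lem:sv} and a union bound give $\Pb_\beta(\mathcal A(2))\to1$ uniformly over $|\beta|\le1$, if $C_0$ is large. We also take $C_0$ so large that $2^{-L}\le q^{-4}$.

\emph{Step 1: cancelling a perturbation on a fixed graph.} Fix $E$ and $r$, and drop the superscript $r$. An \emph{array} $D$ has an entry $D_{ij}$ for each $i\in V_r$ and each neighbor $j$ of $i$. We set $D_{ij}=0$ for $i\notin V_r$. We construct a map of $(g,\xi)$ that lowers $G_{ij}$ by $D_{ij}+D_{ji}$ on every edge of $E$.

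Choose a starting stage $l_0\in\{1,\dots,L+1\}$ and put $D^{l_0}=D$. For $i\in V_r$, let $U_i$ be the matrix whose rows are the $u_j$ of the neighbors of $i$. It has full row rank almost surely. For $l=l_0,\dots,L$ define
\begin{equation}\label{eq:cascade}
v_i^l=U_i^\dagger D_i^l,\qquad D_{ij}^{l+1}=-\eta\langle v_i^l,g_j^l\rangle+\tfrac12\langle v_i^l,v_j^l\rangle ,
\end{equation}
where $D_i^l$ is row $i$, and $v_j^l=0$ for $j\notin V_r$. The map replaces $g_i^l$ by $g_i^l-v_i^l/\eta$ and $\xi_{ij}$ by $\xi_{ij}-q^4D_{ij}^{L+1}$.

Since $\langle v_i^l,u_j\rangle=D_{ij}^l$, stage $l$ lowers $G_{ij}$ by $(D^l_{ij}+D^l_{ji})-(D^{l+1}_{ij}+D^{l+1}_{ji})$, and the change of $\xi$ removes what is left. Each block of variables is translated by a function of $u$ and the earlier blocks. So the map is a bijection that preserves Lebesgue measure. It changes the log density by
\begin{equation}\label{eq:h}
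h_{r,l_0}(D)=\sum_{l=l_0}^L\sum_{i\in V_r}rL\Big(\frac{\langle g_i^l,v_i^l\rangle}\eta-\frac{\langle v_i^l,v_i^l\rangle}{2\eta^2}\Big)
+\sum_{i,j}\Big(q^4\xi_{ij}D^{L+1}_{ij}-\frac{q^8(D^{L+1}_{ij})^2}2\Big).
\end{equation}
This is a polynomial in $D$. We extend it to complex arrays, keeping all pairings bilinear.

Suppose that $\mathcal A(3)$ holds and that the rows of $D$ have norm at most $2^{-l_0}\rho$, with $\rho\le1/(16\sqrt r)$. If the rows of $D^l$ have norm at most $\rho'\le\rho$, then $|v_i^l|\le2\rho'$, and the rows of $D^{l+1}$ have norm at most $6\eta\rho'+2\sqrt r\rho'^2\le\rho'/2$. Hence, at every stage,
\begin{equation}\label{eq:contract}
|D_i^l|\le2^{-l}\rho,\qquad|v_i^l|\le2^{1-l}\rho .
\end{equation}

\emph{Step 2: the nonlinear part of the density change.} Define real arrays $S^l$, which do not depend on $D$, by $S^{L+1}_{ij}=q^4\xi_{ij}$ and
\[
\langle S^l,D\rangle=\frac{rL}\eta\sum_i\langle g_i^l,U_i^\dagger D_i\rangle-\eta\sum_{i,j}S^{l+1}_{ij}\langle U_i^\dagger D_i,g_j^l\rangle\qquad\text{for all }D .
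\]
By \eqref{eq:cascade} and telescoping, the terms of \eqref{eq:h} that carry a plus sign add up to
\[
\langle S^{l_0},D\rangle+\frac12\sum_{l=l_0}^L\sum_{i,j}S_{ij}^{l+1}\langle v_i^l,v_j^l\rangle .
\]
Let $\mathcal T_r$ be the set of $x'\in\{0,\pm1\}^N$ such that $x'$ or $x'-y$ has at most $4q/r$ nonzero coordinates. Put
\[
Z_r=\max\Big\{2^{-l}\sum_{i,j}S_{ij}^lx_ix_j'\ :\ 1\le l\le L+1,\ x\in\{\pm1\}^{V_r},\ x'\in\mathcal T_r\Big\}.
\]
The set $\mathcal T_r$ contains all sign vectors supported on $V_r$. So Lemma~\ref{lem:groth} and \eqref{eq:contract} bound the double sum above, with its factor $\frac12$, by $\sum_l8\cdot2^{-l}\rho^2Z_r\le8\rho^2Z_r$. The terms of \eqref{eq:h} that carry a minus sign are $O(|V_r|rL\rho^2)$ in total. Under the conditions of \eqref{eq:contract} we therefore have, with an absolute constant $C_1$,
\begin{equation}\label{eq:nonlin}
|h_{r,l_0}(D)-\langle S^{l_0},D\rangle|\le(8Z_r+C_1qL)\rho^2 .
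\end{equation}

\emph{Step 3: bounding $Z_r$ on the adaptive graph.} From now on $E=E(\omega)$. Fix $r$, a stage $l$, a set $V$ of at most $4q/r$ vertices, $x\in\{\pm1\}^V$ extended by zero, and $x'\in\mathcal T_r$. Put
\[
D_{ij}=\frac{2^{-l}x_ix'_j}{16r},\qquad\Omega_{ij}=D_{ij}+D_{ji}.
\]
The matrix $\Omega$ is deterministic. For each graph $E$ with $V_r=V$, the map of Step 1 started at stage $l$ sends $\omega$ to a point $\omega'$ such that $G(\omega')+\Omega=G(\omega)$ on $E$. Thus the algorithm reads exactly $E$ from $G(\omega)$ if and only if it reads exactly $E$ from $G(\omega')+\Omega$. Changing variables for each $E$ and summing over $E$ gives
\[
\E_0\big[\mathbf 1\{V_r=V\}\,e^{h_{r,l}(D)}\big]=\Pb_0(\text{the run on }G+\Omega\text{ has }V_r=V)\le1 .
\]
For each $r$ there are $\exp(O((q/r)\log q))\le e^{qL/r}$ choices of $(l,V,x,x')$. Let $\mathcal B$ be the event that $h_{r,l}(D)\le3qL/r$ for all $r$ and all choices with $V=V_r$. Markov's inequality gives
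\begin{equation}\label{eq:B}
\Pb_0(\mathcal B^c)\le\sum_re^{-2qL/r}\le e^{-qL/d}.
\end{equation}
On $\mathcal G=\mathcal A(3)\cap\mathcal B$, apply \eqref{eq:nonlin} with $\rho=1/(16\sqrt r)$ to the choice that attains $Z_r$. This gives
\[
\frac{Z_r}{16r}\le\frac{3qL}r+\frac{8Z_r+C_1qL}{256r},\qquad\text{and hence}\qquad Z_r\lesssim qL .
\]

\emph{Step 4: a likelihood ratio.} For $\beta\in\R^d$ and a graph $E$, replace $z_i$ by $z_i+y_i\beta$ at every vertex that is not heavy. On each edge this raises $G_{ij}$ by $D_{ij}(\beta)+D_{ji}(\beta)$, where $D_{ij}(\beta)=0$ for heavy $i$, and otherwise
\[
D_{ij}(\beta)=\frac{y_i\langle\beta,z_j\rangle}d+\frac{\langle\beta,\beta\rangle}{2d}\,y_iy_j\mathbf 1\{j\text{ is not heavy}\}.
\]
For each $r$, cancel the rows of $D(\beta)$ in $V_r$ by the map of Step 1 with $l_0=1$. Different values of $r$ move different variables. The combined map $\Psi_{E,\beta}$ is a bijection that preserves Lebesgue measure and every entry of $G$ on $E$. The logarithm of the ratio of the $\Pb_\beta$ density at $\Psi_{E,\beta}\omega$ to the $\Pb_0$ density at $\omega$ is
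\[
F(\beta)=\sum_{i\text{ heavy}}\Big(y_i\langle\beta,z_i\rangle-\tfrac12\langle\beta,\beta\rangle\Big)+\sum_rh_{r,1}(D(\beta)).
\]
Change variables graph by graph as in Step 3. We find that $e^{F(\beta)}\Pb_0$ is a probability measure, under which $\omega'=\Psi_{E(\omega),\beta}\omega$ has law $\Pb_\beta$. The algorithm has the same output on $\omega$ and $\omega'$.

Let $\beta_0=1/(128\sqrt L)$. On $\mathcal A(3)$ and for complex $\beta$ with $|\beta|\le\beta_0$, the rows of $D(\beta)$ have norm at most $\rho/2$, where
\[
\rho=8\sqrt{L/d}\,|\beta|\le1/(16\sqrt d).
\]
So \eqref{eq:contract} and \eqref{eq:nonlin} apply for every $r$. The vector $(y_j\mathbf 1\{j\text{ is not heavy}\})_j$ belongs to $\mathcal T_r$. Hence the quadratic part of $\langle S^1,D(\beta)\rangle$ is at most $Z_r|\beta|^2/d$ in absolute value. Summing over $r$, we obtain on $\mathcal G$
\[
|F(\beta)-\langle w,\beta\rangle|\le m_*|\beta|^2,\qquad w=\nabla F(0),\qquad m_*=C_2qL^3/d,
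\]
with an absolute constant $C_2$. Cauchy's estimates along complex lines through the origin now give, for real $|\beta|\le\beta_0/2$,
\begin{equation}\label{eq:quad}
F(\beta)=\langle w,\beta\rangle-\tfrac12\beta^\top J\beta+O(m_*|\beta|^3/\beta_0),\qquad\|J\|\le2m_*,
\end{equation}
where $J=-\nabla^2F(0)$. Our hypotheses give $m_*a^2/\sqrt d\to0$ and $a\sqrt{dL}\to0$. So the remainder is $o(1)$ uniformly over $|\beta|\le4a$.

\emph{Step 5: the event $\mathcal G$ is likely under the alternative.} Let $\beta$ be real with $|\beta|\le a$. We claim that $\omega'\in\mathcal A(2)$ implies $\omega\in\mathcal A(3)$.

The $u_i^r$ do not move, and any $d$ rows of $z$ move by at most $a\sqrt d$ in norm. This gives the required bounds on $u$ and $z$, and hence on the rows of $D(\beta)$. The bound \eqref{eq:contract} at stage $l$ uses only the bounds on $g^{r,l'}$ for $l'<l$. It shows that any $r$ rows of $g^{r,l}$ move by at most $24\rho\sqrt r\le1$ in norm. Induction on $l$ gives the bounds on $g$. Finally each $\xi_{ij}$ moves by at most $\rho\le1$. This proves the claim, and so
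\[
\E_0\big[\mathbf 1_{\mathcal A(3)^c}e^{F(\beta)}\big]\le\Pb_\beta(\mathcal A(2)^c)=o(1).
\]
On $\mathcal A(3)$, bounding each term of $F$ separately with \eqref{eq:contract} gives $|F(\beta)|\lesssim qL^{5/2}a/\sqrt d$. This is $o(qL/d)$, because $a^2dL^3\to0$. With \eqref{eq:B} we conclude that
\begin{equation}\label{eq:good}
\sup_{|\beta|\le a}\E_0\big[\mathbf 1_{\mathcal G^c}e^{F(\beta)}\big]=o(1).
\end{equation}

\emph{Step 6: the mixture.} Let $\pi_\theta=\mathcal N(0,\theta I_d)$ with $\theta=a^2/(2d)$, and put
\[
\Lambda=\mathbf 1_{\mathcal G}\int_{|\beta|\le a}e^{F(\beta)}\,\pi_\theta(d\beta).
\]
The shell $a/2\le|\beta|\le a$ has $\pi_\theta$-mass tending to one. By Step 4 and \eqref{eq:good}, any event $\mathcal O$ determined by the output has probability $\E_0[\mathbf 1_{\mathcal O}\Lambda]+o(1)$ under the mixture. In particular $\E_0\Lambda\to1$. It suffices to show $\E_0\Lambda^2\le1+o(1)$, since then $\Lambda\to1$ in $L^2(\Pb_0)$.

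Put $\epsilon=2\theta m_*$, so that $\theta\|J\|\le\epsilon$ on $\mathcal G$ and $\epsilon\sqrt d\to0$. Define
\[
\theta'=\frac{2\theta}{1-\epsilon},\qquad A=\frac{I+\theta J}{2\theta},\qquad A'=\frac{I+\theta'J}{\theta'},\qquad
\varphi(t)=\int_{|v|^2\le9d}e^{tv_1}\,\pi_1(dv).
\]
Then $A-A'=(\epsilon I-\theta J)/(2\theta)\succeq0$. By symmetry of the ball, $\varphi$ is increasing on $[0,\infty)$.

Write $\Lambda^2$ as a double integral over $(\beta,\beta')$ and use \eqref{eq:quad}. The vectors $v=\beta+\beta'$ and $v'=\beta-\beta'$ are independent with law $\pi_{2\theta}$, and the exponent is
\[
\langle w,v\rangle-\tfrac14v^\top Jv-\tfrac14v'^\top Jv'+o(1).
\]
The constraint $|v|\le2a$ implies $v^\top Av\le9d$. Integrating over all $v'$ and over this ellipsoid gives, on $\mathcal G$,
\[
\Lambda^2\le e^{o(1)}\det(I+\theta J)^{-1}\,\varphi\big(|A^{-1/2}w|\big).
\]
The ellipsoid $v^\top A'v\le9d$ lies in the ball $|v|\le4a$. So \eqref{eq:quad} also gives, on $\mathcal G$,
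\[
\Lambda':=\int e^{F(v)}\,\pi_{\theta'}(dv)\ge e^{-o(1)}\det(I+\theta'J)^{-1/2}\,\varphi\big(|A'^{-1/2}w|\big).
\]
Now $|A^{-1/2}w|\le|A'^{-1/2}w|$. For each eigenvalue $x$ of $\theta J$,
\[
\tfrac12\log\big(1+2x/(1-\epsilon)\big)-\log(1+x)=O(\epsilon^2).
\]
Therefore $\Lambda^2\le e^{o(1)+O(d\epsilon^2)}\Lambda'$. Step 4 gives $\E_0\Lambda'=1$, which completes the proof.
\end{proof}

\subsection{Lower Bounds for Testing}

Write $\bar T=2T-1$.

\textbf{Proof of Theorem \ref{thm:low}(i)}
\begin{proof}
Let $d$ be the smallest power of two with $d^{5/2+2\gamma}\ge q$, and put
\[
a^2=d^{-1-2\gamma}(\log d)^{-4-4\gamma}.
\]
Then $L\asymp\log d$, and the hypotheses of Theorem~\ref{thm:gauss} hold as $q\to\infty$.

\emph{The instances.} Draw a $q^3\times q^3$ standard Gaussian matrix $\Xi$, conditioned on all entries being at most $q/2$ in absolute value. This condition has probability tending to one. The matrix with unit diagonal and off-diagonal entries $q^{-4}(\Xi_{pp'}+\Xi_{p'p})$ is diagonally dominant. So it is the Gram matrix of some unit vectors $t_1,\dots,t_{q^3}$.

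Given $\Xi$ and $|\beta|\le a$, a covariate $x$ consists of three independent parts:
\begin{itemize}
\item a vector $z\sim\frac12\mathcal N(\beta,I)+\frac12\mathcal N(-\beta,I)$, conditioned on $|z|^2\le2d$ and $|\langle\beta,z\rangle|\le1/2$;
\item vectors $u^r,g^{r,l}$ as in Section~\ref{sec:low}, conditioned on $|u^r+\eta g^{r,l}|^2\le2$ for all $r,l$;
\item an index $p$, uniform on $\{1,\dots,q^3\}$.
\end{itemize}
Let $\chi(x)=\big(z/\sqrt d,\ (u^r+\eta g^{r,l})_{r,l},\ t_p\big)$, so that $|\chi(x)|\le2L$. Let $k$ be the kernel with feature map
\[
x\mapsto\frac1{2L}\Big(\chi(x),\ \sqrt{4L^2-|\chi(x)|^2}\;\mathbf e_p\Big),
\]
where $\mathbf e_p$ is a standard basis vector. Then $k(x,x)=1$. Take $e\equiv1/2$ and $\E[W\mid X,T]=\bar Tf(X)$ with $f(x)=\langle\beta,z\rangle$. Thus $\delta=2f$, and $\beta=0$ gives a null instance.

The law of $X$ is invariant under $z\mapsto-z$ and under orthogonal maps of $z$ that fix $\beta$. All features other than $z$ are even in $z$. So for $\beta\ne0$, $f$ is an eigenfunction as in Lemma~\ref{lem:eig}, with
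\[
\E f^2=(1+o(1))|\beta|^2,\qquad\sigma=\frac{\E f^2}{4L^2d\,|\beta|^2}\asymp\frac1{L^2d}.
\]
For $a/2\le|\beta|\le a$ we have $\E f^2=o(\sigma^{1+2\gamma})$, so Assumptions~\ref{a:basic}--\ref{a:both} hold. Moreover, for a suitable $c$,
\[
\CM_s^2=4\sigma^{s-1}\E f^2\ge(\log q)^{-2c}\,q^{-\frac{2(s+2\gamma)}{5+4\gamma}} .
\]

\emph{Reduction to Theorem~\ref{thm:gauss}.} In every instance $(T,W)$ is uniform on its four values. Given these values, the covariates are independent, and the law of $X_i$ depends only on $y_i=\bar T_iW_i$. A test touches at most $2q$ covariates. We can therefore simulate it with a pool of $N=4q$ covariates, $2q$ of each sign, by assigning an unused member whenever a new index is touched.

Let $p_\beta$ be the density of the unconditioned Gaussian mixture. Given $y$, the vector $z$ has density proportional to $p_\beta(z)(1+y\langle\beta,z\rangle)$ on the conditioning set. The density of $\mathcal N(y\beta,I)$ is $p_\beta(z)(1+y\tanh\langle\beta,z\rangle)$. Since $|t-\tanh t|\le|t|^3$ and $a^2\le1/d$, the squared Hellinger distance between the two is $O(a^6+e^{-c_3d})$ for some $c_3>0$. This is $o(1/N)$.

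The conditioning of the $u^r$ and $g^{r,l}$ removes probability $o(1/N)$ per covariate when $C_0$ is large. The $N$ indices are distinct with probability tending to one, and distinct indices select distinct entries of $\Xi$. Hence, after averaging over $\Xi$, the off-diagonal values $4L^2k(X_i,X_j)$ on the pool are within $o(1)$ in total variation of \eqref{eq:G} under $\Pb_\beta$, uniformly in $\beta$. The diagonal is constant.

By Theorem~\ref{thm:gauss}, the average rejection probabilities over the null instances and over the alternative instances differ by $o(1)$. This is less than $1-2\alpha$ for large $q$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:low}(ii)}
\begin{proof}
\emph{The instances.} Let $a>0$ be small and let $d$ be the largest even integer with $a^2(2d)^{1+2\gamma}\le1$. Let $X$ be uniform on $\{1,\dots,d\}$, and put
\[
k(x,x')=\tfrac12\big(1+\mathbf 1\{x=x'\}\big),\qquad\E[\bar T\mid X=x]=(-1)^x/2 .
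\]
Under the null take $\E[W\mid X,T]=a(-1)^X$, and under the alternative take $\E[W\mid X,T]=a\bar T/2$. The function $(-1)^x$ has eigenvalue $1/(2d)$ and the constant function has eigenvalue in $[1/2,1]$. By Lemma~\ref{lem:eig}, both instances satisfy Assumptions~\ref{a:basic}--\ref{a:both}, and the alternative has $\CM_s\asymp a$.

In both instances $\E\bar T=\E W=0$ and $\E\bar TW=a/2$, so $(T,W)$ has the same law. Given these variables, the $X_i$ are independent with mass functions
\[
\frac{(1+\bar T_i(-1)^x/2)(1+aW_i(-1)^x)}{d\,(1+a\bar T_iW_i/2)}\qquad\text{and}\qquad\frac{1+\bar T_i(-1)^x/2}d .
\]
For small $a$, both are at most $2/d$ and their logarithms differ by at most $2a$.

A kernel value tells whether $X_i=X_j$. We help the test by \emph{exposing} the value of $X_i$ as soon as it is found equal to another covariate or has entered $t=\lfloor d/200\rfloor$ queries. Given the history, the unexposed covariates follow their product law conditioned on constraints of the forms $X_i\ne X_j$ and $X_i\ne x$, with at most $t$ constraints on each variable. Call any such collection of variables and constraints a \emph{system}. In a system, any value of one variable has probability at most $(2/d)/(1-2t/d)\le3/d$, even given all the other variables.

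\emph{Stability of marginals.} We claim that in every system, the logarithms of the nonzero one-variable marginals under the two instances differ by at most $8a$. We use induction on the number of variables and the recursion of \citet{GK}.

Let $j_1,j_2,\dots$ index the variables constrained to differ from $X_i$. The probability of an allowed value $x$ of $X_i$ is proportional to its unconstrained probability times $\prod_h(1-p_h)$. Here $p_h$ is the probability that $X_{j_h}=x$ after deleting $X_i$ and forbidding $x$ for $X_{j_1},\dots,X_{j_{h-1}}$. This is a marginal in a smaller system. By induction, $\log(1-p_h)$ differs between the instances by at most $2\cdot(3/d)\cdot8a$. So the unnormalized log probabilities differ by at most $2a+48at/d\le4a$. Normalization at most doubles the difference, which proves the claim.

Fixing the value of one variable leaves a system. Hence the logarithms of two-variable marginals differ by at most $16a$.

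\emph{Information.} A query between exposed covariates is uninformative. Any other query between distinct indices finds equality with probability at most $3/d$. Each outcome with equality, including the exposed value, has likelihood ratio $1+O(a)$. The probability of the remaining outcome therefore differs by $O(a/d)$. So the query has conditional $\chi^2$ divergence $O(a^2/d)$.

There are at most $2q/t$ exposures caused by the query limit, and each has divergence $O(a^2)$. By the chain rule, the Kullback--Leibler divergence between the two histories is
\[
O(qa^2/d)=O(qa^{2/\kappa}).
\]
Take $a$ to be a small constant times $q^{-\kappa/2}$ and apply Pinsker's inequality. Since $\kappa/2=(1+2\gamma)/(4+4\gamma)$, the result follows.
\end{proof}

\subsection{Main Results}

\textbf{Proof of Theorems \ref{thm:known} and \ref{thm:unknown}}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. The terms in $q$ of the lower bounds follow from Theorem~\ref{thm:low}, because $\log q\asymp\log n$.

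For the terms in $n$ we use the standard argument of \citet{Ingster}. Let $X$ be uniform on $\{1,\dots,d\}$ with $k(x,x')=\mathbf 1\{x=x'\}$ and $e\equiv1/2$. Let $\E[W\mid X,T]=a\bar T\vartheta_X$, where $\vartheta$ is uniform on $\{\pm1\}^d$. Against the null $a=0$, the mixture likelihood ratio of the complete data has second moment
\[
\E\big(1+a^2\langle\vartheta,\vartheta'\rangle/d\big)^n\le\exp\big(n^2a^4/(2d)\big),
\]
where $\vartheta'$ is an independent copy of $\vartheta$. So no test succeeds when $a^2=c_4\sqrt d/n$ with $c_4$ small. By Lemma~\ref{lem:eig}, Assumptions~\ref{a:basic}--\ref{a:both} hold for $d\le n^{2/(3+4\gamma)}$, and $\CM_s^2=4c_4d^{3/2-s}/n$. The choices $d=1$ and $d=\lfloor n^{2/(3+4\gamma)}\rfloor$ give the first two terms of \eqref{eq:rate}.
\end{proof}

\end{document}
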